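# A splitting method for systems of monotone inclusions with a rate governed by the singular values of the coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of three-operator monotone inclusions in real Hilbert spaces that are coupled by a bounded linear operator $Q$ and have a primal–dual solution. Dong proved weak convergence of a splitting method for such systems. We give a method that uses the same resolvents and converges strongly to the nearest primal–dual solution. If the singular values satisfy $\sigma_j(Q)\le\tau+\Lambda j^{-p}$, its residual after $N$ splitting steps is $O((\nu+\tau+\Lambda N^{-p})/N)$. Here $\nu$ is a scaling factor, which may be zero when each inclusion has only two operators. For $\nu=\tau=0$ the usual rate $1/N$ thus improves to $N^{-1-p}$, with no regularity assumption on the monotone operators. The order is optimal among deterministic methods. We count resolvents and products with $Q$ and $Q^*$, but not the finite-dimensional auxiliary work, which includes computing Gaussian centroids. A variant that replaces the centroids by rank-one updates satisfies the same estimate with $p/2$ in place of $p$.

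*Keywords:* Monotone inclusion; Characteristic operator; Splitting methods; Strong convergence; Singular values; Oracle complexity

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n$ and $\mathcal G$ be real Hilbert spaces. We consider the system

$$0\in \bar A_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum_{j=1}^nQ_jx_j-q\Big),\qquad i=1,\dots,n. \tag{1}$$

The operators $\bar A_i,A_i$ on $\mathcal H_i$ and $B$ on $\mathcal G$ are maximal monotone, each $Q_i:\mathcal H_i\to\mathcal G$ is bounded and linear, and $q\in\mathcal G$. We write $Qx:=\sum_iQ_ix_i$.

Dong [8] extended the Douglas–Rachford method to (1), using one resolvent of each operator per iteration. His main theorem gives weak convergence of the primal iterates, without a rate. It assumes a primal–dual solution, the inclusions $\operatorname{dom}\bar A_i\subseteq\operatorname{dom}A_i$, and the parameter condition
$$\beta>\sum_{i=1}^n\frac{\|Q_i\|^2}{4\alpha_i}+\frac1{4\alpha_{n+1}}.$$

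Other methods achieve more. Strong convergence to the nearest primal–dual solution is obtained in [2]. Anchoring and momentum give residuals of order $1/N$ [14,16] and $o(1/N)$ [5], with worst-case constants that grow with $\|Q\|$. When only the norm of $Q$ is prescribed, the order $1/N$ is optimal [18,20].

The norm says little about a coupling that consists of a few constraints, an integral operator, or a control-to-state map. For linear equations, conjugate gradient methods are known to profit from decaying singular values [10]. The closest nonlinear result that we know is due to Karmarkar, O'Carroll and Sidford [13]. They solve bilinear games to accuracy $\varepsilon$ with fewer than order $1/\varepsilon$ matrix–vector products by learning a low-rank model of the matrix. They count only these products, and not the work on the subproblems that contain the model. For (1), those subproblems would require further resolvent evaluations.

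In this article we show that decaying singular values reduce the number of resolvent evaluations as well. We assume only that a primal–dual solution exists and that a number $L\ge\nu+\|Q\|$ is known, where $\nu$ is the scaling factor of Section 2. Our method converges strongly. If $\sigma_j(Q)\le\tau+\Lambda j^{-p}$ for all $j$, then after $N$ splitting steps its residual is at most

$$C_p\,\big(\nu+\tau+(\Lambda+L)N^{-p}\big)\,\frac RN, \tag{2}$$

where $R$ is the initial distance to the primal–dual solutions. The method does not use $\tau$, $\Lambda$, $p$ or $R$.

If all $A_i$ vanish, we may take $\nu=0$, and for $\tau=0$ the rate is $N^{-1-p}$. With three general operators the order $1/N$ cannot be improved uniformly, but (2) moves $\|Q\|$ into a term of lower order. A matching lower bound is proved in Section 6. To our knowledge, (2) is the first estimate of this kind for arbitrary maximal monotone operators in which every resolvent is counted.

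Several tools are borrowed.

- The basic step is the forward–backward–forward step for the monotone plus skew model [6,23].
- Cutting through a centroid goes back to [15], and centroids of the set of points consistent with past cuts are used in learning theory [12].
- The use of Šidák's inequality to bound the measure of an intersection of slabs follows [9].
- Our stopping test is an accuracy certificate in the sense of [19].
- The outer loops use recursive regularization [1,7] and the projection technique of [22].

The new ingredient is Lemma 3. It shows that the large singular values add to the number of steps instead of multiplying it.

## 2. Preliminaries

In this section we introduce the characteristic operator and collect three facts on Gaussian measures. Put $\mathcal H:=\mathcal H_1\times\dots\times\mathcal H_n$, and let $\bar A$ and $A$ act blockwise on $\mathcal H$.

**Definition 1.** The singular values of a bounded linear operator $U$ are
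$$\sigma_j(U):=\inf\{\|U-V\|:\operatorname{rank}V<j\},\qquad j\ge1.$$
For compact $U$ this is the usual notion.

Fix $\nu>0$. For $w=(x,v,u)\in\mathcal W:=\mathcal H\times\mathcal H\times\mathcal G$, define

$$M(w):=\bar A(x)\times\nu A^{-1}(\nu v)\times\big(B^{-1}(u)+q\big),\qquad Sw:=(\nu v+Q^*u,\,-\nu x,\,-Qx),$$

and put $T:=M+S$. For $\nu=1$ this is the characteristic operator of [8]. If all $A_i$ vanish, we may instead delete the block $v$ and put $\nu:=0$.

The relation $d=(d_1,d_2,d_3)\in T(w)$ means that

$$d_1\in\bar A(x)+\nu v+Q^*u,\qquad \nu v\in A(x+d_2/\nu),\qquad u\in B(Qx-q+d_3),$$

where the middle relation is omitted if $\nu=0$. We call $\|d\|$ the *residual*. If $d=0$, then $x$ solves (1).

**Lemma 1.** *The operator $T$ is maximal monotone, $S^*=-S$, and*
$$\sigma_j(S)\le\nu+\sigma_{\lceil j/2\rceil}(Q),\qquad j\ge1.$$

**Proof.** The operator $M$ is maximal monotone and $S$ is bounded and skew, so $T$ is maximal monotone [3, Corollary 25.5]. For a bounded $V:\mathcal H\to\mathcal G$, put $S_Vw:=(V^*u,0,-Vx)$. Then $\|S-S_V\|\le\nu+\|Q-V\|$. If $\operatorname{rank}V<\lceil j/2\rceil$, then $\operatorname{rank}S_V<j$. □

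With $\log_+t:=\log\max\{1,t\}$, define

$$D(\alpha):=\sum_{j\ge1}\log_+\frac{\sigma_j(S)}{\alpha}\in[0,+\infty],\qquad\alpha>0.$$

This function is nonincreasing and vanishes for $\alpha\ge\|S\|$.

**Lemma 2.** *Let $\xi$ be a standard Gaussian vector in a finite-dimensional Euclidean space $E$, with law $\gamma$.*

(a) *Let $K$ be convex with $\gamma(K)>0$. If the boundary of a half-space $H$ contains $\mathbb E[\xi\mid\xi\in K]$, then*
$$\mathrm e^{-1}\gamma(K)\le\gamma(K\cap H)\le(1-\mathrm e^{-1})\gamma(K).$$

(b) *If $X_1,\dots,X_m$ are centered and jointly Gaussian, and $r_1,\dots,r_m>0$, then*
$$\mathbb P(|X_t|\le r_t\text{ for all }t)\ge\prod_t\mathbb P(|X_t|\le r_t).$$

(c) *Let $C=-C$ be a Borel set, let $z\in E$, and let $\Theta$ be self-adjoint with $0\prec\Theta\preceq I$. Then*
$$\gamma(z+C)\ge\exp(-\|z\|^2/2)\,\det\Theta\;\mathbb P(\Theta\xi\in C).$$

**Proof.** Part (a) is Grünbaum's inequality for log-concave densities [17, Lemma 5.12]. Part (b) is Šidák's inequality [21]. For (c), symmetry gives
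$$\gamma(z+C)=\exp(-\|z\|^2/2)\int_C\cosh\langle z,y\rangle\,d\gamma(y)\ge\exp(-\|z\|^2/2)\,\gamma(C).$$
Since $\|\Theta^{-1}y\|\ge\|y\|$, the density of $\Theta\xi$ is at most $(\det\Theta)^{-1}$ times that of $\xi$. Hence $\gamma(C)\ge\det\Theta\;\mathbb P(\Theta\xi\in C)$. □

## 3. Main results

In this section we describe the method. Its only hypothesis is the following.

**Assumption 1.** The set $Z:=T^{-1}(0)$ is nonempty.

This is the solvability part of [8, Assumption 1]. The domain inclusions required there are not needed.

We work with operators $F(w):=T(w)+\mu(w-b)$, where $\mu\ge0$ and $b\in\mathcal W$. A *call* for $F$ at $w$, with parameter $\alpha>0$, computes

$$\bar w:=\big((\alpha+\mu)I+M\big)^{-1}(\alpha w+\mu b-Sw),\qquad h:=w-\bar w,\qquad g:=\alpha h-Sh. \tag{3}$$

This is our splitting step. By Moreau's identity it needs one resolvent of each of $\bar A_i$, $A_i$ and $B$. It also needs two products with each of $Q$ and $Q^*$. From (3) and $S^*=-S$ we get

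$$g\in F(\bar w),\qquad\langle g,h\rangle=\alpha\|h\|^2,\qquad\|g\|^2=\alpha^2\|h\|^2+\|Sh\|^2. \tag{4}$$

If $0\in F(z)$, monotonicity and (4) give $\langle g,w-z\rangle\ge\alpha\|h\|^2$. When $\alpha\ge\|S\|$, we also have $\|g\|\le\sqrt2\,\alpha\|h\|$. Therefore

$$\|h\|\le\sqrt2\,\|w-z\|,\qquad\|g\|\le2\alpha\|w-z\|\qquad(\alpha\ge\|S\|). \tag{5}$$

Each call thus separates $w$ from the zeros of $F$ by a half-space. If $\alpha$ is much smaller than $\|S\|$, projecting onto this half-space may make very little progress. We keep the half-spaces instead, and make the next call at the Gaussian centroid of their intersection.

**Procedure 1.** The input is $F=T+\mu(I-b)$ with $\mu>0$, a center $c$, and a radius $\rho>0$.

*Step 0.* Set $m:=1$.

*Step 1.* Put $\alpha:=10^{-4}\mu m$ and $s:=2\rho/\sqrt m$. For $t=1,\dots,m$, let

$$w_t:=c+s\,\mathbb E\big[\xi\ \big|\ \langle g_i,\,c+s\xi-w_i\rangle\le0\text{ for all }i<t\big], \tag{6}$$

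where $\xi$ is standard Gaussian in $\operatorname{span}\{g_i:i<t\}$. In particular, $w_1=c$. Make a call for $F$ at $w_t$ with parameter $\alpha$, and denote the result by $\bar w_t,h_t,g_t$. If $g_t=0$, return $\bar w_t$.

*Step 2.* Over the unit simplex of $\mathbb R^m$, find a minimizer $\lambda$ of
$$\Gamma(\lambda):=\sum_t\lambda_t\langle g_t,\bar w_t-c\rangle+\rho\,\Big\|\sum_t\lambda_tg_t\Big\|.$$
If $\Gamma(\lambda)\le\mu\rho^2/2500$, return $\sum_t\lambda_t\bar w_t$. Otherwise double $m$ and repeat Step 1 from the beginning.

The point (6) is unchanged if $\xi$ is taken in a larger finite-dimensional subspace, because the additional coordinates are centered and independent of the condition. By Lemma 2(a) and induction, the condition has positive probability.

**Algorithm 1.**

*Step 0.* Choose $c^1\in\mathcal W$ and $L>0$ with $L\ge\nu+\|Q\|$. Put $\mu_k:=2^{-k}L$ for $k\ge0$. Make a call for $T$ at $c^1$ with parameter $L$, and set $(w^0,d^0):=(\bar w,g)$. Set $k:=1$.

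*Step 1.* Compute
$$\rho_k:=\|c^k-w^{k-1}\|+\|d^{k-1}\|/\mu_k.$$
If $\rho_k=0$, stop. Otherwise put $y_0:=b_0:=c^k$. For $i=0,\dots,k-1$, apply Procedure 1 to
$$F_i:=T+2^i\mu_k(I-b_i)$$
with center $y_i$ and radius $50^{-i}\rho_k$. Denote its output by $y_{i+1}$, and put $b_{i+1}:=(b_i+y_{i+1})/2$.

*Step 2.* Make a call for $F_k:=T+L(I-b_k)$ at $y_k$ with parameter $L$. Set
$$w^k:=\bar w,\qquad d^k:=g-L(\bar w-b_k).$$

*Step 3.* Let $c^{k+1}$ be the projection of $c^1$ onto
$$P_k:=\{z:\langle d^j,z-w^j\rangle\le0,\ j=1,\dots,k\}.$$
Increase $k$ by one and go to Step 1.

If the algorithm stops, we repeat its last pair $(w^{k-1},d^{k-1})$ indefinitely.

The centroids, the minimization of $\Gamma$ and the projections are finite-dimensional problems, determined by inner products of stored vectors. They require no further resolvents or products with $Q$. The proof below uses (6) only through the fact that each cut retains a positive fraction, at most $0.64$, of the current measure. Since $1-\mathrm e^{-1}<0.64$, there is room for approximate centroids, which can be computed by sampling [4,17]. Section 5.3 gives a variant without centroids.

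## 4. Strong convergence

In this section we analyze Procedure 1, and then prove convergence of Algorithm 1 and bound its number of calls.

**Lemma 3.** *Suppose that Step 1 of Procedure 1 is completed with all $g_t\ne0$, and that $D(\alpha)\le m/8$. Then every $z$ with $\|z-c\|\le\rho$ satisfies*

$$\min_{1\le t\le m}\langle g_t,\bar w_t-z\rangle\le\frac{4\alpha\rho^2}m=\frac{\mu\rho^2}{2500}. \tag{7}$$

**Proof.** It suffices to find $t$ with $\langle g_t,w_t-z\rangle<2s\alpha\|h_t\|$. Indeed, (4) then gives
$$\langle g_t,\bar w_t-z\rangle<2s\alpha\|h_t\|-\alpha\|h_t\|^2\le\alpha s^2=4\alpha\rho^2/m.$$
Suppose, to the contrary, that

$$\langle g_t,w_t-z\rangle\ge2s\alpha\|h_t\|,\qquad t=1,\dots,m. \tag{8}$$

Let $E$ be the span of $z-c$ and all $g_t,h_t$. Let $\xi$ be standard Gaussian in $E$, with law $\gamma$. Put $K_0:=E$ and
$$K_t:=\{y\in E:\langle g_i,c+sy-w_i\rangle\le0,\ i\le t\}.$$
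By (6), the set $K_t$ arises from $K_{t-1}$ by a cut through its centroid $(w_t-c)/s$. Lemma 2(a) yields

$$\gamma(K_m)\le0.64^m. \tag{9}$$

We now bound $\gamma(K_m)$ from below. By (8),
$$K_m\supseteq\frac{z-c}s+C,\qquad C:=\{y\in E:|\langle g_t,y\rangle|\le2\alpha\|h_t\|\text{ for all }t\}.$$

Let $S_E$ be the compression of $S$ to $E$. It is skew, and $\sigma_j(S_E)\le\sigma_j(S)$ for all $j$. Since $g_t,h_t\in E$, we have $g_t=(\alpha I-S_E)h_t$. Define
$$\Theta:=f\big((S_E^*S_E)^{1/2}\big),\qquad f(\sigma):=\alpha/\max\{\alpha,\sigma\}.$$
Then $\Theta$ commutes with $S_E$, and
$$0\prec\Theta\preceq I,\qquad\|S_E\Theta\|\le\alpha,\qquad\det\Theta\ge\exp(-D(\alpha)).$$

The Gaussian variable $\langle g_t,\Theta\xi\rangle$ has variance
$$\|\Theta g_t\|^2=\alpha^2\|\Theta h_t\|^2+\|S_E\Theta h_t\|^2\le2\alpha^2\|h_t\|^2.$$
A standard normal variable lies in $[-\sqrt2,\sqrt2]$ with probability $\operatorname{erf}(1)>0.84$. Hence Lemma 2(b) gives $\mathbb P(\Theta\xi\in C)\ge0.84^m$.

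Finally, $\|z-c\|^2/(2s^2)\le m/8$. Lemma 2(c) therefore gives
$$\gamma(K_m)\ge\exp\big(-m/8-D(\alpha)\big)\,0.84^m\ge\big(0.84\,\mathrm e^{-1/4}\big)^m>0.65^m.$$
This contradicts (9). □

For $\mu>0$, let $\kappa(\mu)$ be the least positive integer $m$ such that
$$D(10^{-4}\mu m)\le m/8.$$
Such an integer exists, and the inequality persists for all larger $m$.

**Lemma 4.** *Procedure 1 stops after at most $4\kappa(\mu)$ calls. Let $z$ be the unique zero of $F$. If $\|z-c\|\le\rho$, then the output $y$ satisfies $\|y-z\|\le\rho/50$.*

**Proof.** The operator $F$ is maximal monotone and $\mu$-strongly monotone, so it has a unique zero. If some $g_t$ vanishes, the output is this zero. Otherwise, note that
$$\Gamma(\lambda)=\max_{\|z'-c\|\le\rho}\sum_t\lambda_t\langle g_t,\bar w_t-z'\rangle.$$
Only the projection of $z'-c$ onto the span of the $g_t$ matters here. By the minimax theorem and (7), the test in Step 2 succeeds whenever $m\ge\kappa(\mu)$. The last value of $m$ is thus less than $2\kappa(\mu)$, and there are fewer than $4\kappa(\mu)$ calls in total.

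If $\|z-c\|\le\rho$, convexity and strong monotonicity give
$$\mu\|y-z\|^2\le\sum_t\lambda_t\,\mu\|\bar w_t-z\|^2\le\sum_t\lambda_t\langle g_t,\bar w_t-z\rangle\le\Gamma(\lambda)\le\frac{\mu\rho^2}{2500}.\qquad\square$$

**Lemma 5.** *Algorithm 1 produces $d^k\in T(w^k)$ for $k\ge0$. For each completed iteration $k\ge1$,*

$$\varepsilon_k:=\|d^k/\mu_k+w^k-c^k\|\le\rho_k/8. \tag{10}$$

**Proof.** The inclusion follows from (4). Fix $k\ge1$, put $r_i:=50^{-i}\rho_k$, and let $z_i$ be the zero of $F_i$. We claim that

$$\|y_i-z_i\|\le r_i\quad(0\le i\le k),\qquad\|y_{i+1}-z_i\|\le r_{i+1}\quad(0\le i<k). \tag{11}$$

Let $J:=(I+T/\mu_k)^{-1}$. Then $z_0=Jc^k$ and $w^{k-1}=J(w^{k-1}+d^{k-1}/\mu_k)$. Both $J$ and $I-J$ are nonexpansive, so
$$\|c^k-Jc^k\|\le\|c^k-w^{k-1}\|+\|w^{k-1}-Jw^{k-1}\|\le\rho_k.$$
Thus $\|y_0-z_0\|\le r_0$.

If $\|y_i-z_i\|\le r_i$, Lemma 4 gives $\|y_{i+1}-z_i\|\le r_{i+1}$. Moreover,

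$$F_{i+1}=F_i+2^i\mu_k(I-y_{i+1}). \tag{12}$$

Monotonicity of $F_i$ therefore gives $\langle y_{i+1}-z_{i+1},z_{i+1}-z_i\rangle\ge0$. It follows that $\|y_{i+1}-z_{i+1}\|\le\|y_{i+1}-z_i\|\le r_{i+1}$, which proves (11).

By (5), the call in Step 2 satisfies $\|w^k-y_k\|\le\sqrt2\,r_k$ and
$$\|g\|\le2Lr_k=2\cdot25^{-k}\mu_k\rho_k.$$
By (11), $\|y_{i+1}-y_i\|\le r_{i+1}+r_i$. Backward induction on $i$ then gives $\|w^k-y_i\|\le\frac32r_i$, because $\frac52r_{i+1}+r_i\le\frac32r_i$.

Summing (12), we obtain
$$d^k+\mu_k(w^k-c^k)=g-\sum_{i=1}^k2^{i-1}\mu_k(w^k-y_i).$$
Consequently,
$$\varepsilon_k\le\Big(\frac2{25}+\frac32\sum_{i\ge1}\frac{2^{i-1}}{50^i}\Big)\rho_k=\Big(\frac2{25}+\frac1{32}\Big)\rho_k\le\frac{\rho_k}8.\qquad\square$$

**Theorem 1.** *Let Assumption 1 hold, let $w^*$ be the projection of $c^1$ onto $Z$, and put $R:=\|c^1-w^*\|$. Then the sequence $\{w^k\}$ of Algorithm 1 converges strongly to $w^*$. In particular, its primal components converge strongly to a solution of (1). Moreover,*

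$$\|d^k\|\le2\mu_kR\quad(k\ge0),\qquad\|d^k\|/\mu_k\to0. \tag{13}$$

**Proof.** The set $Z$ is closed and convex. Put $P_0:=\mathcal W$. By monotonicity, $Z\subseteq P_k\subseteq P_{k-1}$. Hence all $c^k$ are well defined and $\|c^k-c^1\|\le R$. For $l\ge k$ we have $c^l\in P_{k-1}$, and so

$$\|c^l-c^k\|^2\le\|c^l-c^1\|^2-\|c^k-c^1\|^2. \tag{14}$$

In particular, $\Delta_k:=\|c^{k+1}-c^k\|\le R$.

By (5), $\|w^0-c^1\|\le\sqrt2R$ and $\|d^0\|\le2LR$. Thus $\rho_1\le6R$.

For $k\ge1$, the inequality $\langle d^k,c^{k+1}-w^k\rangle\le0$ gives
$$\|d^k\|^2/\mu_k\le\langle d^k,c^k-w^k\rangle+\varepsilon_k\|d^k\|\le(\Delta_k+\varepsilon_k)\|d^k\|.$$
Therefore

$$\|d^k\|/\mu_k\le\Delta_k+\varepsilon_k,\qquad\|w^k-c^k\|\le\Delta_k+2\varepsilon_k. \tag{15}$$

Together with (10), this yields
$$\rho_{k+1}=\|c^{k+1}-w^k\|+2\|d^k\|/\mu_k\le4\Delta_k+4\varepsilon_k\le4\Delta_k+\rho_k/2.$$
By induction, $\rho_k\le8R$ and hence $\varepsilon_k\le R$. The first part of (13) now follows from (15).

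If the algorithm stops at iteration $k$, then $c^k=w^{k-1}\in Z$. Since $\|c^k-c^1\|\le R$, this point is $w^*$.

Otherwise, (14) shows that $\{c^k\}$ is a Cauchy sequence. Let $c^\infty$ be its limit. Then $\Delta_k\to0$, so $\rho_k\to0$ and $\varepsilon_k\to0$. By (15), $w^k\to c^\infty$ and $\|d^k\|/\mu_k\to0$. The graph of $T$ is closed, so $c^\infty\in Z$. Since $\|c^\infty-c^1\|\le R$, we conclude that $c^\infty=w^*$. □

For $N\ge1$, let $d(N)$ denote the last vector $d^k$ computed within the first $N$ calls. Below, $C$ is an absolute constant and $C_p$ depends only on $p$. Their values may change from line to line.

**Theorem 2.** *Let Assumption 1 hold.*

(i) *Suppose that $\sigma_j(Q)\le\tau+\Lambda j^{-p}$ for all $j$, where $\tau,\Lambda\ge0$ and $p>0$. Then*
$$\|d(N)\|\le C_p\,\big(\nu+\tau+(\Lambda+L)N^{-p}\big)\,\frac RN,\qquad N\ge1.$$
*For each fixed problem, also $\|d(N)\|=o\big((\nu+\tau+N^{-p})/N\big)$.*

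(ii) *For every bounded $Q$, every integer $r\ge0$ and every $\varepsilon\in(0,LR]$, Algorithm 1 reaches $\|d^k\|\le\varepsilon$ within*
$$C\left(\frac{(\nu+\sigma_{r+1}(Q))R}{\varepsilon}+(r+1)\log^3\frac{2LR}\varepsilon\right)$$
*calls.*

**Proof.** Let $N_k$ be the number of calls made up to the computation of $d^k$. Iteration $k$ applies Procedure 1 with the moduli $\mu_k,\dots,\mu_1$ and makes one further call. By Lemma 4,

$$N_k\le1+5\sum_{l=1}^k(k-l+1)\,\kappa(\mu_l). \tag{16}$$

(i) Put $\tau':=\nu+\tau$ and $\Lambda':=2^p\Lambda+L$. Lemma 1 gives $\sigma_j(S)\le\tau'+\Lambda'j^{-p}$.

Let $\alpha\ge2\tau'$ be positive, and put $j_0:=(2\Lambda'/\alpha)^{1/p}$. Then $\sigma_j(S)/\alpha\le\max\{1,(j_0/j)^p\}$, and therefore

$$D(\alpha)\le p\int_0^{j_0}\log\frac{j_0}t\,dt=p\,(2\Lambda'/\alpha)^{1/p}. \tag{17}$$

Hence $D(10^{-4}\mu m)\le m/8$ as soon as
$$m\ge2\cdot10^4\,\tau'/\mu\qquad\text{and}\qquad m^{1+p}\ge2\cdot10^4\,(8p)^p\Lambda'/\mu.$$
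For $\mu\le L\le\Lambda'$, this shows that
$$\kappa(\mu)\le C_p\Big(\tau'/\mu+(\Lambda'/\mu)^{1/(1+p)}\Big).$$

The series $\sum_{i\ge0}(i+1)2^{-i/(1+p)}$ converges, so (16) yields
$$N_k\le C_p\Big(\tau'/\mu_k+(\Lambda'/\mu_k)^{1/(1+p)}\Big).$$
If $N_k\le N<N_{k+1}$, one of the two terms in the bound for $N_{k+1}$ is at least $N/2$. Thus
$$\mu_k=2\mu_{k+1}\le C_p\big(\tau'/N+\Lambda'/N^{1+p}\big).$$
Both assertions follow from (13). They are trivial once the algorithm has stopped.

(ii) Put $\sigma:=\nu+\sigma_{r+1}(Q)$. By Lemma 1, $\sigma_{2r+1}(S)\le\sigma$. Hence $D(\alpha)\le2r\log_+(L/\alpha)$ for positive $\alpha\ge\sigma$. For every $m\ge1$ we have $\log_+\big(10^4L/(\mu_lm)\big)\le l+10$, so
$$\kappa(\mu_l)\le1+10^4\sigma/\mu_l+16r(l+10).$$
By (16), $N_k\le C\big(\sigma/\mu_k+(r+1)k^3\big)$ for $k\ge1$. Take $k:=\lceil\log_2(2LR/\varepsilon)\rceil$ and apply (13). □

## 5. Special cases

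In this section we spell out two consequences of Theorem 2 and give a variant of the method. Assumption 1 remains in force.

### 5.1. Case 1: two operators and a compact coupling

Let all $A_i$ vanish, and take $\nu=0$. Suppose that $Q$ has finite Schatten norm
$$\|Q\|_{(\theta)}:=\Big(\sum_j\sigma_j(Q)^\theta\Big)^{1/\theta}$$
for some $\theta\ge1$. Then $\sigma_j(Q)\le\|Q\|_{(\theta)}\,j^{-1/\theta}$. For any admissible $L\le\|Q\|_{(\theta)}$, Theorem 2(i) gives
$$\|d(N)\|\le C_{1/\theta}\,\frac{\|Q\|_{(\theta)}R}{N^{1+1/\theta}}.$$
For Hilbert–Schmidt operators the rate is $N^{-3/2}$.

As another example, let $(Qx)(t):=\int_0^tx(t')\,dt'$ on $L^2(0,1)$, which maps a control to a state. Here $\sigma_j(Q)=2/((2j-1)\pi)\le1/j$. The residual is therefore $O(N^{-2})$, whatever the maximal monotone operators $\bar A$ and $B$ are.

### 5.2. Case 2: finitely many coupling constraints

Let $\dim\mathcal G=r<\infty$, while the spaces $\mathcal H_i$ and their number remain arbitrary. Then $\sigma_{r+1}(Q)=0$. By Theorem 2(ii), residual $\varepsilon\in(0,LR]$ is reached within
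$$C\big(\nu R/\varepsilon+(r+1)\log^3(2LR/\varepsilon)\big)$$
calls. The norm of $Q$ enters only through a logarithm.

For $\nu=0$, a polylogarithmic bound is what one expects from classical cutting plane methods applied to the dual problem. For $\nu>0$, the point is that $r$ does not multiply the term $\nu R/\varepsilon$.

### 5.3. Case 3: rank-one updates in place of centroids

The centroids can be replaced by an update of online Newton type [11], at the cost of a smaller exponent. In Step 1 of Procedure 1, use
$$\alpha:=\frac{\mu m}{16\cdot10^4},\qquad s:=\frac\rho{\sqrt m},\qquad\delta:=\frac1{\sqrt{2m}},\qquad w_1:=c,\qquad\Sigma_0:=I.$$
After the call at $w_t$, if $g_t\neq0$, put
$$\omega_t:=\langle g_t,\Sigma_{t-1}g_t\rangle^{1/2},\qquad\zeta_t:=\Sigma_{t-1}g_t/\omega_t,$$
$$w_{t+1}:=w_t-\frac s{1+\delta}\,\zeta_t,\qquad\Sigma_t:=\Sigma_{t-1}-\frac\delta{1+\delta}\,\zeta_t\zeta_t^*.$$
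Everything else is unchanged.

**Proposition 1.** *For this variant, Theorem 1 holds, and Theorem 2(i) holds with $N^{-p/2}$ in place of $N^{-p}$.*

**Proof.** Suppose that Step 1 is completed and that $D(\alpha/2)\le\sqrt m/100$. We show that every $z$ with $\|z-c\|\le\rho$ satisfies

$$\min_t\langle g_t,\bar w_t-z\rangle\le64\alpha\rho^2/m=\mu\rho^2/2500. \tag{18}$$

By the Sherman–Morrison formula, $\Sigma_t^{-1}=\Sigma_{t-1}^{-1}+\delta g_tg_t^*/\omega_t^2$. In particular, $0\prec\Sigma_t\preceq I$. Call an index $t$ *regular* if $\omega_t\le4\alpha\|h_t\|$. We first prove that at least $m/2$ indices are regular.

Let $E$ be the span of all $g_t,h_t$. It is invariant under each $\Sigma_t$. Write the compression of $S$ to $E$ as $S_1+S_2$, where $S_1$ is the part belonging to the singular values greater than $\alpha$, so that $\|S_2\|\le\alpha$. On $E$, put
$$G_t:=I+\alpha^{-2}S_1^*\Sigma_tS_1.$$
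The numbers $\det G_t$ are nonincreasing and at least $1$. Since $1+x^2\le4x^2$ for $x\ge1$, we have $\log\det G_0\le2D(\alpha/2)$.

Suppose that $t$ is not regular, and put $f_t:=-S_1h_t$. Then $\|g_t-f_t\|\le2\alpha\|h_t\|<\omega_t/2$. Hence
$$\langle f_t,\zeta_t\rangle\ge\omega_t/2,\qquad\langle f_t,\Sigma_{t-1}f_t\rangle\le9\omega_t^2/4.$$
The determinant formula for a rank-one update and the Cauchy–Schwarz inequality give
$$\frac{\det G_t}{\det G_{t-1}}\le1-\frac\delta{1+\delta}\cdot\frac{\langle f_t,\zeta_t\rangle^2}{\alpha^2\|h_t\|^2+\langle f_t,\Sigma_{t-1}f_t\rangle}\le1-\frac{4\delta}{37(1+\delta)}\le1-\frac1{23\sqrt m}.$$
The number of such indices is therefore at most $46\sqrt m\,D(\alpha/2)\le m/2$.

Next, put $\eta_t:=\langle g_t,w_t-z\rangle/\omega_t$. If some $\eta_t$ is negative, (18) follows from (4). So assume that all $\eta_t\ge0$. The quantities $V_t:=\langle w_{t+1}-z,\Sigma_t^{-1}(w_{t+1}-z)\rangle$ satisfy
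$$V_0\le\rho^2,\qquad\eta_t^2\le V_{t-1},\qquad V_t=V_{t-1}+\delta\eta_t^2-2s\eta_t+\frac{s^2}{1+\delta}.$$
If $V_{t-1}\le2\rho^2$, then $\delta\eta_t\le s$, and so $V_t\le V_{t-1}-s\eta_t+s^2$. Since $ms^2=\rho^2$, induction shows that this holds for all $t\le m$. Summation gives $\sum_t\eta_t\le2\rho\sqrt m$.

Some regular index therefore has $\eta_t\le4s$. For this index,
$$\langle g_t,\bar w_t-z\rangle\le16s\alpha\|h_t\|-\alpha\|h_t\|^2\le64\alpha s^2,$$
which proves (18).

Lemma 4 now holds with $\kappa(\mu)$ defined as the least $m$ for which $D\big(\mu m/(32\cdot10^4)\big)\le\sqrt m/100$. Lemma 5 and Theorem 1 follow as before. By (17), the new $\kappa$ satisfies
$$\kappa(\mu)\le C_p\Big(\tau'/\mu+(\Lambda'/\mu)^{1/(1+p/2)}\Big),\qquad\mu\le L.$$
The rest of the proof of Theorem 2(i) applies with $p/2$ in place of $p$. □

## 6. Relations to other splitting methods

In this section we compare Theorem 2 with what any deterministic splitting method can achieve.

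Taking $\tau=\|Q\|$, $\Lambda=0$ and $p=1$ in Theorem 2(i) gives $O(LR/N)$ and $o(1/N)$ for every bounded $Q$. These are the orders known from [5,14,16], so no order is lost when the singular values do not decay.

For the lower bound, let $n=1$ and $\mathcal H=\mathcal G=\ell^2$. An *evaluation* is one product with $Q$ or $Q^*$, or one resolvent of $\bar A$, $A$ or $B$ with any positive parameter. The proof adapts the standard resisting oracle argument [18,20].

**Theorem 3.** *Let $\nu\ge0$ and $s_1\ge s_2\ge\dots>0$. Consider a deterministic method that knows $q$, $\nu$ and $(s_j)$, makes at most $m$ evaluations, and returns $w\in\mathcal W$. Then there is a problem satisfying Assumption 1, with $\sigma_j(Q)\le s_j$ for all $j$ and with $A=0$ if $\nu=0$, for which $R:=\operatorname{dist}(0,Z)>0$ and*
$$\operatorname{dist}(0,T(w))\ge\max\Big\{\nu,\frac{s_{m+1}}2\Big\}\frac R{m+1}.$$

**Proof.** We may assume that exactly $m$ evaluations are made. Put $\ell:=m+1$. We use orthonormal families $e_1,\dots,e_\ell$ and $f_1,\dots,f_\ell$, constructed as the method runs.

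The vector $f_1$ is fixed in advance. After the argument of the $t$-th evaluation is announced, we choose $e_t$ and $f_{t+1}$ orthogonal to all arguments announced so far. At the end, we choose $e_\ell$ orthogonal to all arguments and to the primal component $x$ of the output. We give one problem for each term of the maximum.

For the first problem, let $\bar A=A=0$, let $B$ be the normal cone operator of $\{0\}$, and put
$$Qx':=\frac{s_\ell}2\sum_{i=1}^\ell\langle x',e_i\rangle(f_i-f_{i+1}),\qquad f_{\ell+1}:=0,\qquad q:=\frac{s_\ell}2f_1.$$
The answer to the $t$-th evaluation involves only vectors already chosen, so the construction is consistent. Since $\|Q\|\le s_\ell$ and $\operatorname{rank}Q=\ell$, we have $\sigma_j(Q)\le s_j$ for all $j$.

The element of $Z$ of least norm has primal component $\sum_ie_i$ and all other components zero. Thus $R=\sqrt\ell$. The last component of any element of $T(w)$ is $q-Qx$. From $\langle x,e_\ell\rangle=0$ we get $\langle q-Qx,\sum_if_i\rangle=s_\ell/2$. Hence
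$$\|q-Qx\|\ge\frac{s_\ell}{2\sqrt\ell}=\frac{s_\ell R}{2\ell}.$$

For the second problem, let $\nu>0$, $Q=0$, $q=0$ and $B=0$. Put $\chi_0:=1$ and $\chi_i(x'):=\langle x',e_i\rangle$. Let $U$ be the affine subspace defined by $\chi_i=\chi_{i-1}$ for odd $i\in\{1,\dots,\ell\}$, and define $V$ in the same way with even $i$. Let $\bar A$ and $A$ be the normal cone operators of $U$ and $V$.

Up to scaling of the argument, the resolvents are the projections onto $U$ and $V$. The $t$-th answer depends only on its argument and on $e_1,\dots,e_t$. Again $R=\sqrt\ell$.

If $x\notin U$, then $T(w)$ is empty. Otherwise, $\chi_\ell(x)=0$ implies that the differences $\chi_{i-1}(x)-\chi_i(x)$ over even $i$ sum to $1$. There are at most $\ell/2$ of them, so
$$\operatorname{dist}(x,V)^2=\frac12\sum_{i\text{ even}}\big(\chi_{i-1}(x)-\chi_i(x)\big)^2\ge\frac1\ell.$$
The second component of any element of $T(w)$ lies in $\nu(V-x)$. Its norm is therefore at least $\nu/\sqrt\ell=\nu R/\ell$. □

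For $n=1$, a call consists of at most seven evaluations. Take $s_j=\tau+\Lambda j^{-p}$ with $\tau+\Lambda>0$ in Theorem 3. Take $c^1=0$ and $L=\nu+\tau+\Lambda$ in Theorem 2(i). Together, they show that the best worst-case residual of a deterministic method after $N$ calls is
$$\big(\nu+\tau+\Lambda N^{-p}\big)\,\frac RN,$$
up to factors depending only on $p$.

The gain has a cost. Algorithm 1 is a different iteration from that of [8]. It stores a growing number of vectors and solves auxiliary problems, whereas the methods of [5,8,14,16] store a fixed number of vectors. Our constants are large and have not been optimized, and we make no claim about running times.

## 7. Conclusions

For the system (1), we have given a splitting method that converges strongly whenever a primal–dual solution exists. Its number of resolvent evaluations and linear products is controlled by the singular values of the coupling. Under the bound $\sigma_j(Q)\le\tau+\Lambda j^{-p}$, its residual has the optimal order for deterministic methods. This order is $N^{-1-p}$ for two operators when $\tau=0$. We leave open whether rank-one updates can attain the full exponent.
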